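# BOUNDED DOMAINS WITH A SMOOTH SELF-CONCORDANT BARRIER OF NULL CURVATURE ARE COMBINATORIAL HYPERCUBES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papa Quiroz and Oliveira found a self-concordant barrier for the hypercube whose Hessian metric is complete and has null curvature. We prove a converse. If a bounded convex domain in $\mathbb R^n$ has a $C^\infty$ self-concordant barrier with null curvature, whatever its parameter, then its closure is a polytope combinatorially equivalent to $[0,1]^n$. A real analytic barrier of this kind exists if and only if the closure is an affine image of $[0,1]^n$. We also construct a $C^\infty$ barrier with null curvature on every convex quadrilateral. This completes the smooth classification of bounded domains in the plane, and shows that the affine conclusion fails without analyticity.

**Keywords:** Interior point methods, self-concordant barrier, Hessian metric, null curvature, hypercube.

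## 1 Introduction

The Hessian of a self-concordant barrier is a Riemannian metric, and interior point methods measure their steps in it [8], [9]. The simplest situation is that of null curvature. The domain is then isometric to Euclidean space, and a single change of variables gives all geodesics and distances. This happens for the logarithmic barrier on the orthant. Papa Quiroz and Oliveira [10] looked for other barriers that behave like the logarithmic one, and showed that

$$\sum_{i=1}^n(2x_i-1)[\ln x_i-\ln(1-x_i)] \tag{1.1}$$

is a self-concordant barrier with null curvature on the hypercube. Can the same be done for a simplex, for a section of the hypercube, or for the matrix interval $0\prec X\prec I$ proposed at the end of [10]? We show that, among bounded domains and for smooth barriers, only combinatorial hypercubes are possible.

Earlier work does not suggest such a restriction. Locally, flat Hessian metrics are plentiful. Kito [6] identified them with solutions of the WDVV equations, and they depend on $n(n+1)/2$ functions of one variable, see Totaro [12]. Liu [7] gives local constructions in the plane. On a large scale, the metric of a barrier is comparable to the Hilbert metric, so a theorem of Colbois and Verovic [3] implies that our domain is a polytope. That is the strongest earlier restriction we know. Metric comparison cannot improve it, because the Hilbert metric of every polytope is bi-Lipschitz equivalent to Euclidean space [2], [13].

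Two recent preprints [14], [15] prove rigidity theorems for flat Hessian metrics of Minkowski norms. Their potentials are homogeneous of degree two and are not barriers. They use the same commuting cubic tensor as we do, and [15] also uses flat transport and null image arguments. Our local coordinates and our family of flat connections come from the theory of Frobenius manifolds [4]. The main difficulty here is that those coordinates degenerate on a set about which nothing is assumed.

The paper is organized as follows. Subsections 1.1 and 1.2 contain notation and basic facts, and Section 2 states the results. In Section 3 we show that the simple eigenvectors of the third derivative have no monodromy. In Section 4 we use them to build coordinates. In Section 5 we follow these coordinates to the boundary and find the faces of the domain. Section 6 treats analytic barriers, and Section 7 contains the construction for quadrilaterals.

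### 1.1 Notation

1. $Q\subset\mathbb R^n$ is a nonempty bounded open convex set, and $P$ is its closure.
2. $D$ is ordinary differentiation in the affine coordinates of $Q$.
3. $\mathbf 1_J$ is the indicator vector of an index set $J$, and $\mathbf 1_a=\mathbf 1_{\{a\}}$.
4. $K$ denotes positive constants, which may depend on the barrier and change from line to line.

### 1.2 Basic facts on barriers and their metrics

**Definition 1.1** *A barrier for $Q$ is a convex $C^\infty$ function $B:Q\to\mathbb R$ that tends to $+\infty$ at $\partial Q$ and satisfies, for some $\nu>0$, at all points and for all $h$,*

$$|D^3B[h,h,h]|\le2(D^2B[h,h])^{3/2},\qquad |DB[h]|\le\nu^{1/2}(D^2B[h,h])^{1/2}.$$

The Hessian $G=D^2B$ is positive definite. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$, $d(\cdot,\cdot)$ and $\nabla$ for its inner product, norm, distance and Levi-Civita connection. By [8, Proposition 2.3.2], with $\kappa=1+3\nu$,

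$$|h|_x\le\|h\|_x\le\kappa|h|_x,\qquad\text{where } |h|_x=\inf\{t>0:x\pm h/t\in Q\}. \tag{1.2}$$

Hence $\ln\ell$ is 1-Lipschitz for every affine function $\ell$ that is positive on $Q$. The same is then true of the logarithm of the Euclidean distance to $\partial Q$, so the metric is complete. Also by (1.2), the eigenvalues of $G$ are bounded away from zero, and the largest tends to infinity at $\partial Q$. Therefore

$$\varphi=\tfrac12\ln\det G$$

has compact sublevel sets.

Put $C_X=\frac12G^{-1}D_XG$. The form $\langle C_XX',X''\rangle=\frac12D^3B[X,X',X'']$ is totally symmetric, and $\nabla_X=D_X+C_X$. If $Y$ is the Riemannian gradient of $B$, then

$$\|Y\|\le\sqrt\nu,\qquad\nabla_XY=X-C_XY,\qquad d\varphi(X)=\operatorname{tr}C_X. \tag{1.3}$$

## 2 Definition of the problem and main results

We say that $B$ has *null curvature* if the Riemann tensor of $G$ vanishes. The problem is to find the sets $Q$ that have such a barrier.

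**Theorem 2.1** *If the bounded convex domain $Q\subset\mathbb R^n$ has a $C^\infty$ barrier with null curvature, then $P$ is a polytope combinatorially equivalent to $[0,1]^n$.*

**Theorem 2.2** *The bounded convex domain $Q$ has a real analytic barrier with null curvature if and only if $P$ is an affine image of $[0,1]^n$.*

**Theorem 2.3** *A bounded convex domain in $\mathbb R^2$ has a $C^\infty$ barrier with null curvature if and only if it is the interior of a quadrilateral.*

In particular, there is no $C^\infty$ barrier with null curvature on a simplex of dimension at least two, or on a matrix interval of order at least two. One linear equation can already destroy the property: the set $\{x\in(0,1)^3:x_1+x_2+x_3=3/2\}$ is a hexagon.

The barrier (1.1) is analytic, so it gives the "if" part of Theorem 2.2. The case $n=1$ is then trivial.

**Assumptions for Sections 3–6:** $n\ge2$, and $B$ is a barrier for $Q$ with null curvature.

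Since $Q$ is complete, flat and simply connected, there is an isometry $u$ of $Q$ onto Euclidean $\mathbb R^n$.

## 3 Geometric properties: eigenvectors of the third derivative

In this section we work in the coordinates $u$. Thus $\nabla$ is ordinary differentiation and $C$ is a 1-form with values in the symmetric matrices. The connection $D=\nabla-C$ is flat. The symmetric and skew parts of its curvature, together with (1.3), give

$$dC=0,\qquad C_XC_{X'}=C_{X'}C_X,\qquad\nabla_X(u-Y)=C_XY. \tag{3.1}$$

At each point the matrices $C_X$ have a common orthonormal eigenbasis $e_1,\dots,e_n$. Let $\Pi_a$ be the orthogonal projection on $e_a$. Total symmetry gives

$$C_X=\sum_a\omega_a(X)\Pi_a,\qquad\omega_a(X)=\lambda_a\langle e_a,X\rangle,\qquad\lambda_a=\langle C_{e_a}e_a,e_a\rangle\in[-1,1]. \tag{3.2}$$

Call a unit vector *simple* if it spans a joint eigenspace. Two of the forms $\omega_a$ coincide only if both vanish. So $e_a$ is simple exactly when $\lambda_a\ne0$ or all the other $\lambda_b$ are nonzero.

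A simple vector belongs to a simple eigenvalue of some $C_{X_0}$. It therefore extends uniquely to a local smooth field $e$ of simple vectors, with associated $\lambda$ and $\omega$. Thus the simple vectors form a manifold $\Sigma$, and the projection $\Sigma\to Q$ is a local diffeomorphism.

**Lemma 3.1** *For a local simple field $e$ we have $d\omega=0$, and there is a unique smooth field $\eta\perp e$ such that $\nabla_Xe=(C_X-\omega(X)I)\eta$ for all $X$.*

**Proof.** Put $M_X=C_X-\omega(X)I$. Differentiating $M_Xe=0$ and using $dC=0$, we get

$$M_{X'}\nabla_Xe-M_X\nabla_{X'}e=d\omega(X,X')\,e.$$

The left side is orthogonal to $e$, so both sides vanish. Choose $X_0$ with $M_{X_0}$ invertible on $e^\perp$. The only candidate is $\eta=M_{X_0}^{-1}\nabla_{X_0}e$. It works because $M_{X_0}\nabla_Xe=M_XM_{X_0}\eta=M_{X_0}M_X\eta$. ■

The next proof applies the argument of the adiabatic theorem [5] to a family of flat connections.

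**Lemma 3.2** *Every connected component of $\Sigma$ projects injectively to $Q$.*

**Proof.** Let $e(t)$, $0\le t\le1$, be a smooth path in $\Sigma$ over a path $x(t)$ with $x(0)=x(1)$. For real $z$, the equation $d\Psi=iz\Psi C$ is integrable by (3.1). It has a solution $\Psi:Q\to U(n)$ with $\Psi(x(0))=I$. The matrix

$$W(t)=\exp\Big(-iz\int_0^t\omega(\dot x)\Big)\Psi(x(t))$$

is unitary and satisfies $\dot W=izWM_{\dot x}$. Since $M_{\dot x}e=0$ and $\dot e=M_{\dot x}\eta$,

$$\frac{d}{dt}\Big[W\Big(e-\frac{\eta}{iz}\Big)\Big]=-\frac{W\dot\eta}{iz}.$$

Integration gives $\exp(-iz\int_0^1\omega(\dot x))\,e(1)=e(0)+O(1/z)$. Let $z\to\infty$ through values for which the exponential equals 1. Then $e(1)=e(0)$. ■

We call the components of $\Sigma$ *sheets*. By Lemma 3.2, a sheet is a smooth unit vector field $e$ on a connected open set $U\subset Q$. Two sheets either agree up to sign or are orthogonal wherever both are defined. We extend $\lambda$ and $\omega$ by zero outside $U$.

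**Lemma 3.3** *For every sheet, $\lambda$ is continuous on $Q$, and $\omega=dw$ for a function $w\in C^1(Q)$ that is smooth on $U$.*

**Proof.** We have $\lambda\to0$ at each point of $Q\cap\partial U$. Otherwise some limit of $e$ would be a joint eigenvector with $\lambda\ne0$. It would be simple, and so would belong to the same sheet.

Since $e$ is a critical point of $v\mapsto\langle C_vv,v\rangle$ on the unit sphere, $d\lambda(X)=\langle(\nabla_XC)_ee,e\rangle$. This is bounded on the part of $U$ in any compact subset of $Q$.

Let $\zeta$ be smooth, equal to 0 on $[-1,1]$ and to 1 outside $[-2,2]$. The forms $\zeta(\lambda/\varepsilon)\omega$ are smooth on $Q$ and tend uniformly to $\omega$ as $\varepsilon\to0$. Their exterior derivatives $\varepsilon^{-1}\zeta'(\lambda/\varepsilon)\,d\lambda\wedge\omega$ are locally uniformly bounded and tend pointwise to zero. So the continuous form $\omega$ is closed as a distribution, and hence exact. ■

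We call $w$ the *potential* of the sheet. It is not known to be smooth enough for Sard's theorem, so we adapt the usual proof.

**Lemma 3.4**

1. *On a Riemannian manifold, let $w$ be $C^1$, let $\rho$ be $C^\infty$, and suppose $\|dw\|^2\le\rho$. Then $w(\rho^{-1}(0))$ has measure zero.*
2. *The critical values of every potential have measure zero.*

**Proof.** 1. We use induction on the dimension $k$, the case $k=0$ being trivial. In a chart, the zeros of $\rho$ of finite order lie on countably many hypersurfaces $\{\partial^\alpha\rho=0,\ d\partial^\alpha\rho\ne0\}$. The induction hypothesis applies to these. If $x$ is a zero of infinite order in a compact coordinate cube, then $|w(x')-w(x)|\le K|x'-x|^{k+1}$ on that cube, uniformly in $x$. Dividing the cube into $j^k$ equal cubes covers the values at these zeros by intervals of total length $O(1/j)$.

2. The operator $S=\sum_iC_{\partial/\partial u_i}^2=\sum_a\lambda_a^2\Pi_a$ is smooth. Let $x$ be a critical point of $w$, and let $k=\dim\ker S(x)$. Near $x$, the sum $\rho$ of the $k$ smallest eigenvalues of $S$ is smooth. The continuous function $\|dw\|^2$ vanishes at $x$, and everywhere it is zero or an eigenvalue of $S$. Hence $\|dw\|^2\le\rho$ near $x$. Part 1 covers all nearby critical points with the same $k$. Countably many such neighborhoods suffice for each $k$. ■

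## 4 A system of coordinates

In this section we parametrize a subset of $Q$ by almost all of $\mathbb R^n$, moving only along eigenvectors.

The map $u-Y$ is a bounded perturbation of the identity of $\mathbb R^n$, so it is onto by Brouwer's theorem. By Sard's theorem its differential is invertible at some point $p_0$. By (3.1) and (3.2), all $\lambda_a$ are nonzero there.

From now on $e_1,\dots,e_n$ are the sheets through an eigenbasis at $p_0$, and $w_1,\dots,w_n$ are their potentials. Call $p$ *good* if $w_a(p)$ is a regular value of $w_a$ for every $a$. The $w_a$ are coordinates near $p_0$. By Lemma 3.4 we may therefore move $p_0$ slightly and assume that it is good.

### 4.1 Lines and walls

An *$a$-wall* is a component of a regular level set of $w_a$. It is a connected hypersurface, closed in $Q$, with unit normal $e_a$. Since $Q$ is simply connected, the wall divides it into two components, and $e_a$ always points into the same one.

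The *$a$-line* through a good point $p$ is the component through $p$ of $\{w_b=w_b(p)\text{ for all }b\ne a\}$. It is a smooth curve, closed in $Q$. The *weight* of an arc of this line is $\int|dw_a|$.

**Lemma 4.1**

1. *An $a$-line is an integral curve of $e_a$. It is not a circle, and it meets each $a$-wall at most once.*
2. *The ends of a path made of arcs of lines, of total weight $V$, are at distance at most $\sqrt\nu(2+V)$. Both halves of every line have infinite weight.*
3. *Give weights a sign according to the direction $e_a$. The signed weight between two good points of an $a$-line depends only on their $a$-walls $W,W'$. Its absolute value is at most $d(W,W')$.*

**Proof.** 1. The unit tangent is orthogonal to $n-1$ eigenvectors with $\lambda_b\ne0$, so it is simple. By continuity it stays in the sheet $e_a$. The curve crosses an $a$-wall always toward the same side, and hence at most once. Applied to the wall through $p$, this excludes a circle.

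2. Along an $a$-line, (3.1) gives $\|\nabla_{e_a}(u-Y)\|\le\sqrt\nu\,|dw_a(e_a)|$. Integrate and use $\|Y\|\le\sqrt\nu$. Each half of a line leaves every compact set, so its weight is infinite.

3. By the change of variables formula, the weight is $\int N(c)\,dc$, where $N(c)$ counts the points of the arc with $w_a=c$. For almost every $c$, part 1 shows that $N(c)$ is the number of $a$-walls of level $c$ that separate $W$ from $W'$. The sign is determined by the side of $W$ on which $W'$ lies. Any path from $W$ to $W'$ meets all the separating walls. Since $\|dw_a\|\le1$, its length is at least $\int N(c)\,dc$. ■

### 4.2 Rectangles

Fix a good point $p$ and indices $a\ne b$. Let $L$ be the component through $p$ of $\{w_c=w_c(p)\text{ for all }c\ne a,b\}$. If $n=2$, then $L=Q$. This is a smooth surface, closed in $Q$. It has the normal frame $(e_c)_{c\ne a,b}$, so it is orientable. Every sheet other than these $\pm e_c$ is tangent to $L$ wherever it is defined on $L$.

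Let $Z\subset L$ be the zero set of the smooth function $\rho=\operatorname{tr}(S|_{TL})$. At a point of $Z$ we have $C_X=0$ for all $X\in TL$. Lemma 3.1 then gives $\nabla_Xe_c=0$. So the Gauss curvature $\mathcal K$ of $L$ vanishes on $Z$, and so does $d\varphi|_{TL}$.

Over a component $L'$ of $L\setminus Z$, the tangent unit eigenvectors are simple and form a fourfold covering. It is trivial by Lemma 3.2. Thus two sheets $e',e''$, with potentials $w',w''$, give a positively oriented frame on all of $L'$. On $L'$ we have $d\varphi=dw'+dw''$.

**Lemma 4.2** *Let $\mathcal R\subset L$ be a compact surface whose boundary lies in $L\setminus Z$ and consists of curves tangent to eigenvectors. Suppose that it has $m$ corners, all with interior angle $\pi/2$. Then $m=4\chi(\mathcal R)$, where $\chi$ is the Euler characteristic.*

**Proof.** On a component $L'$, consider the connection form $\Gamma(X)=\langle\nabla_Xe',e''\rangle$. It satisfies $d\Gamma=-\mathcal K\,dA$, and along $\partial\mathcal R$ it is the geodesic curvature form. Put $s=w''-w'$. By Lemma 3.1,

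$$\Gamma=\langle\eta',e''\rangle\,ds. \tag{4.1}$$

We have $\|ds\|^2\le4\rho$ on $L$. By Lemma 3.4, the compact set $\mathcal N=s(\mathcal R\cap Z)$ has measure zero. Choose smooth functions $\zeta_j:\mathbb R\to[0,1]$ that vanish near $\mathcal N$ and tend to 1 outside $\mathcal N$. The form $\zeta_j(s)\Gamma$ has compact support in $\mathcal R\cap L'$. By (4.1), its exterior derivative is $\zeta_j(s)\,d\Gamma$. Stokes' theorem gives

$$\int_{\partial\mathcal R\cap L'}\zeta_j(s)\Gamma=-\int_{\mathcal R\cap L'}\zeta_j(s)\mathcal K\,dA.$$

Since $ds\ne0$ on $L'$, the set $L'\cap s^{-1}(\mathcal N)$ has zero area. Along the boundary, $ds$, and hence $\Gamma$, vanishes almost everywhere on $s^{-1}(\mathcal N)$. So dominated convergence removes the factors $\zeta_j$.

Now sum over all $L'$ and use $\mathcal K=0$ on $Z$. The two curvature integrals in the Gauss–Bonnet formula cancel, leaving $m\pi/2=2\pi\chi(\mathcal R)$. ■

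**Lemma 4.3** *Let $p'$ and $p''$ be good points on the $a$-line and the $b$-line through $p$, respectively. Then the $b$-line through $p'$ meets the $a$-line through $p''$ at a good point.*

**Proof.** We may assume $p',p''\ne p$. Choose $M$ larger than the sum of $\varphi(p)$ and the weights of the arcs $pp'$ and $pp''$. The function $\varphi|_L$ is smooth and proper, so we may arrange that an interval $[M,M+\delta]$ consists of its regular values. The band $L\cap\{M\le\varphi\le M+\delta\}$ is then compact and disjoint from $Z$. It meets finitely many components $L'$.

Take the sheets $e',e''$ of those components together with $e_a,e_b$, identifying opposite sheets. For each of their potentials choose a closed discrete set of regular values that divides $\mathbb R$ into intervals shorter than $\delta/2$. For $w_a$ and $w_b$, include the values at $p,p',p''$.

The corresponding level curves form a locally finite family in $L$. They lie in $L\setminus Z$ and cross at right angles. Call the closure of a component of their complement a *cell*. The local sectors at any point are distinguished by the signs of the defining functions. So each cell is an embedded surface with right-angled corners.

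No path in the interior of a cell can cross the band. Indeed, a crossing subpath lies in one $L'$, where $\varphi$ changes by $\delta$ while each of $w',w''$ changes by less than $\delta/2$. Hence a cell with a corner in $\{\varphi<M\}$ is compact. By Lemma 4.2 its Euler characteristic is positive, so it is a disc with exactly four corners.

Suppose that one of these corners is good. The boundary of the disc is connected, so it lies in a component $L'$ whose tangent sheets are $\pm e_a,\pm e_b$. The four sides are then alternately arcs of $a$-lines and $b$-lines, and all four corners are good.

List the crossing points along $pp'$ as $p_{00},\dots,p_{k0}$, and those along $pp''$ as $p_{00},\dots,p_{0l}$. Inductively, let $p_{i+1,j+1}$ be the fourth corner of the cell with sides $p_{ij}p_{i+1,j}$ and $p_{ij}p_{i,j+1}$. Each step is legitimate, because $\varphi-w_a-w_b$ is constant along these sides and therefore

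$$\varphi(p_{ij})=\varphi(p)+[w_a(p_{i0})-w_a(p)]+[w_b(p_{0j})-w_b(p)]<M.$$

The point $p_{kl}$ is the required intersection. ■

### 4.3 The coordinates

An *$a$-move* goes from a good point to a good point on the same $a$-line. Let $\mathcal G$ be the set of points reached from $p_0$ by finitely many moves. Call the $a$-line through $p_0$ the *$a$-axis*, and let $\mathcal T_a$ be the set of signed weights from $p_0$ to its good points. The other points of the axis carry zero weight, by Lemma 3.4 and change of variables. By Lemma 4.1(2), $\mathcal T_a$ therefore has full measure in $\mathbb R$. Put $\mathcal T=\prod_a\mathcal T_a$.

**Proposition 4.1** *There is a bijection $\tau\mapsto x(\tau)$ from $\mathcal T$ to $\mathcal G$, with $x(0)=p_0$, under which an $a$-move adds its signed weight to $\tau_a$ and fixes the other coordinates. Moreover,*

$$|\tau-\tau'|_\infty\le d(x(\tau),x(\tau'))\le\sqrt\nu\,(2+|\tau-\tau'|_1). \tag{4.2}$$

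**Proof.** A $b$-line lies in a single $a$-wall when $b\ne a$. By Lemma 4.3 and induction on the number of moves, all $a$-lines through points of $\mathcal G$ meet the same $a$-walls. For $p\in\mathcal G$, let $\tau_a(p)$ be the signed weight of the point where the $a$-wall through $p$ meets the $a$-axis.

By Lemma 4.1(3), moves change $\tau$ as stated. From any point of $\mathcal G$, exactly one $a$-move gives $\tau_a$ a prescribed value in $\mathcal T_a$. So $\tau$ is onto. Lemma 4.3 also allows us to exchange the order of two consecutive moves of different types. Every point of $\mathcal G$ is thus reached by one move of each type, in the order $1,\dots,n$. These moves are determined by $\tau$, so $\tau$ is injective. The bounds follow from parts 3 and 2 of Lemma 4.1. ■

## 5 Behavior near the boundary

In this section we prove Theorem 2.1. The first lemma is in essence due to Colbois and Verovic [3]. We include a short proof.

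**Lemma 5.1** *$P$ is a polytope.*

**Proof.** Let $v_1,\dots,v_k$ be distinct exposed points of $P$, and put $x_i=v_i+\exp(-t)(p_0-v_i)$. As $t\to\infty$, (1.2) gives $d(p_0,x_i)\le\kappa t+O(1)$. The logarithm of a nonnegative affine function vanishing on $P$ only at $v_i$ shows that $d(x_i,x_j)\ge t-O(1)$ for $j\ne i$. Comparing volumes of Euclidean balls gives $k\le(2\kappa+1)^n$. By Straszewicz's theorem, $P$ is the convex hull of its finitely many exposed points. ■

Write $P=\{x:\ell_j(x)\ge0,\ j=1,\dots,N\}$, with one affine function for each facet and $\ell_j\le1$ on $P$. Let $g_j$ be the gradient of $\ell_j$, and put $y(x)=(-\ln\ell_j(x))_j$. Here $|h|_x=\max_j|g_j^Th|/\ell_j(x)$. So (1.2), with integration along a segment for the upper bound on $d$, gives

$$|y(x)-y(x')|_\infty\le d(x,x')\le\kappa|y(x)-y(x')|_1, \tag{5.1}$$

$$N^{-1}\sum_j\ell_j^{-2}g_jg_j^T\preceq G\preceq\kappa^2\sum_j\ell_j^{-2}g_jg_j^T. \tag{5.2}$$

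Similar comparisons are used in [1] to take logarithmic limits of central paths.

Let $\exp(2\mu_1)\ge\dots\ge\exp(2\mu_n)$ be the eigenvalues of $G$ in affine coordinates. For $y\in\mathbb R^N_+$ define

$$m_k(y)=\max\{t:\operatorname{rank}\{g_j:y_j\ge t\}\ge k\},\qquad k=1,\dots,n.$$

These functions are nonnegative, continuous and positively homogeneous, and $m_1(y)=|y|_\infty$. By (5.2) and the min-max principle,

$$\mu_k(x)=m_k(y(x))+O(1). \tag{5.3}$$

**Lemma 5.2** *The functions $f_a(\tau_a)=w_a(x(\tau))$ and $\mu_k(\tau)=\mu_k(x(\tau))$ have Lipschitz extensions to $\mathbb R$ and $\mathbb R^n$. The difference $\sum_af_a-\sum_k\mu_k$ is constant. For every $k$, in the sense of distributions,*

$$\sum_a\frac{\partial}{\partial\tau_a}\Big(\mu_k\prod_{b\ne a}f_b'\Big)=\prod_bf_b'. \tag{5.4}$$

**Proof.** The function $f_a$ is 1-Lipschitz by the definition of weight. Along an $a$-line, $D_{e_a}G=2\lambda_aG\Pi_a$ lies between $\pm2|\lambda_a|G$. So $\mu_k$ is 1-Lipschitz in each $\tau_a$. Also $\sum_k\mu_k=\varphi$, and $\varphi-\sum_aw_a$ is constant on every line.

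Near a point $x(\tau)$ the $w_a$ are coordinates, with $\partial/\partial w_a=e_a/\lambda_a$. Short moves in this chart show that $f_a'=\operatorname{sign}\lambda_a$ near $\tau_a$. The field $V=\sum_a\partial/\partial w_a$ has $C_V=I$, that is, $D_VG=2G$. Thus every $\mu_k$ increases at unit rate along $V$. This gives $\sum_af_a'\,\partial\mu_k/\partial\tau_a=1$ almost everywhere. Multiply by $\prod_bf_b'$ and use $(f_a')^2=1$. ■

Extend $x(\cdot)$ to $\mathbb R^n$ by replacing each $\tau\notin\mathcal T$ with a point of $\mathcal T$ at distance at most 1. By (4.2), (5.1) and the Arzelà–Ascoli argument, there are $r_i\to\infty$ such that, locally uniformly,

$$\frac{y(x(r_i\tau))}{r_i}\to T(\tau),\qquad\frac{u(x(r_i\tau))}{r_i}\to\bar u(\tau),\qquad\frac{f_a(r_it)}{r_i}\to\bar f_a(t).$$

All three limits vanish at zero, and $T$ and $\bar u$ are bi-Lipschitz embeddings. The image of $\bar u:\mathbb R^n\to\mathbb R^n$ is closed, and it is open by invariance of domain. So $\bar u$ is onto.

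For a nonempty face $E$ of $P$, let $I(E)=\{j:\ell_j=0\text{ on }E\}$. In particular, $I(P)=\emptyset$.

**Lemma 5.3** *The image of $T$ is the cone*

$$\mathcal X=\{y\ge0:\text{ for every }t\ge0,\ \{j:y_j>t\}=I(E)\text{ for some nonempty face }E\}.$$

**Proof.** First, the image is the set of all limits $y=\lim y(x_i)/r_i$ with $x_i\in Q$. Indeed, for such a sequence $u(x_i)/r_i$ is bounded by (5.1), so a subsequence tends to some $\bar u(\tau)$. Along it $d(x_i,x(r_i\tau))=o(r_i)$, and hence $y=T(\tau)$.

Let $y$ be such a limit, and suppose that $J=\{j:y_j>t\}$ is nonempty. The face $E=\{x\in P:\ell_j(x)=0,\ j\in J\}$ contains the cluster points of $(x_i)$. If $k\in I(E)$, then $\ell_k\le K\sum_{j\in J}\ell_j$ on $P$, as one checks at the vertices. Hence $y_k\ge\min_{j\in J}y_j>t$. So $J=I(E)$, and $y\in\mathcal X$.

Conversely, let $y\in\mathcal X$. Let $0=t_0<\dots<t_k$ list zero and the coordinates of $y$. Choose $c_l$ in the relative interior of the face associated with $t_l$, and put

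$$x_i=\sum_l\exp(-r_it_l)\,c_l\Big/\sum_l\exp(-r_it_l).$$

Since $\ell_j(c_l)>0$ exactly when $t_l\ge y_j$, we have $y(x_i)/r_i\to y$. ■

For $y\in\mathcal X$, let $E(y)$ be the face with $I(E(y))=\{j:y_j>0\}$. The rank of $\{g_j:j\in I(E)\}$ is $n-\dim E$. This has two consequences:

- $m_n(y)>0$ if and only if $E(y)$ is a vertex.
- Every positive coordinate of $y$ is one of the numbers $m_k(y)$, because the rank jumps at that level.

**Lemma 5.4** *The change of variables $\xi_a=\operatorname{sign}(\tau_a)\bar f_a(\tau_a)$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. Regard $T$ as a function of $\xi$. For $\sigma\in\{-1,1\}^n$, let $O_\sigma=\{\xi:\sigma_a\xi_a\ge0\text{ for all }a\}$. Then*

$$m_k(T(\xi+t\sigma))=m_k(T(\xi))+t\qquad(\xi\in O_\sigma,\ t\ge0,\ 1\le k\le n). \tag{5.5}$$

**Proof.** We start in the variables $\tau$. By Lemma 5.2 and (5.3),

$$\sum_a\bar f_a(\tau_a)=\sum_km_k(T(\tau)).$$

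Taking $\tau=t\mathbf 1_a$ shows that $\bar f_a(t)\ge|t|/K$. For $t\ne0$ and $0<\delta<1$, put $\tau'=T^{-1}((1-\delta)T(t\mathbf 1_a))$, which exists because $\mathcal X$ is a cone. Then $|\tau_a'-t|\le K\delta|t|$, and

$$\bar f_a(\tau_a')\le\sum_b\bar f_b(\tau_b')=(1-\delta)\bar f_a(t)\le\bar f_a(t)-\delta|t|/K.$$

Thus $\bar f_a$ has no local minimum except at zero, and $|\bar f_a'|$ is bounded away from zero almost everywhere. Since $\bar f_a$ tends to infinity at both ends, it is strictly monotone on each half-line. This proves the first assertion.

Equation (5.4) is invariant under our rescaling. The rescaled $\mu_k$ converge locally uniformly to $m_k\circ T$. The rescaled derivatives $f_b'$ converge weak-$*$ to $\bar f_b'$. Their products also converge weak-$*$, since the factors are bounded and depend on different variables. So (5.4) holds for the limits. Dividing by $\prod_b\bar f_b'$ and changing variables gives

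$$\sum_a\sigma_a\,\partial(m_k\circ T)/\partial\xi_a=1$$

almost everywhere in $O_\sigma$. As $m_k\circ T$ is Lipschitz, (5.5) follows. ■

**Proof of Theorem 2.1.** We use the variables $\xi$. By (5.5), $m_n\circ T>0$ in the interior of $O_\sigma$, so $E(T(\xi))$ is a vertex there. Under a small perturbation the support of $T(\xi)$ can only grow, and the index set of a vertex is maximal. Hence this vertex is locally constant, and so constant. Call it $v_\sigma$.

Let $\xi\in O_\sigma$ and $j\in I(v_\sigma)$. For $t>0$, the continuous function $T_j(\xi+t\sigma)-t$ takes values in the finite set $\{m_k(T(\xi))\}_k$, by (5.5). It is therefore constant. The other coordinates vanish, so

$$T(\xi+t\sigma)=T(\xi)+t\,\mathbf 1_{I(v_\sigma)}.$$

Taking $\xi=0$ and using the injectivity of $T$, we see that the $2^n$ vertices $v_\sigma$ are distinct. We claim that

$$\xi\in O_\sigma\iff v_\sigma\in E(T(\xi)). \tag{5.6}$$

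If $\xi\in O_\sigma$, continuity shows that the support of $T(\xi)$ lies in $I(v_\sigma)$. This proves one implication. Conversely, let $v_\sigma\in E(T(\xi))$. For $t>0$ the point $T(\xi)+t\mathbf 1_{I(v_\sigma)}$ belongs to $\mathcal X$, and its face is $v_\sigma$. Its preimage lies in some $O_{\sigma'}$, and the first implication forces $\sigma'=\sigma$. Letting $t\to0$ gives $\xi\in O_\sigma$.

Every nonempty face $E$ is of the form $E(T(\xi))$, because $\mathbf 1_{I(E)}\in\mathcal X$. By (5.6), every vertex is therefore some $v_\sigma$. Again by (5.6), the vertex sets of the nonempty faces are exactly the sets obtained by fixing some coordinates of $\sigma$ and leaving the others free. This is the face structure of the hypercube. ■

## 6 Analytic barriers

In this section we assume that $B$ is real analytic. Each sheet and its potential are then analytic on the domain of the sheet.

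**Lemma 6.1** *If two points of the $a$-axis have the same value of $w_a$, then $G$ is the same matrix at both.*

**Proof.** Near any point of the axis, all of $e_1,\dots,e_n$ are defined, and $\lambda_b\ne0$ for $b\ne a$. The analytic field

$$V=e_a+\lambda_a\sum_{b\ne a}e_b/\lambda_b$$

does not vanish. It satisfies $C_V=\lambda_aI$ and $dw_c(V)=\lambda_a$ for all $c$. So $\exp(-2w_a)G$ and the functions $w_b-w_a$ are constant along its integral curves. These $n-1$ functions have independent differentials. Hence $\exp(-2w_a)G$ is locally an analytic function of them.

Parametrize the axis by arc length as $\gamma(t)$, and put $f=w_a\circ\gamma$. The other $w_b$ are constant on the axis. So near each $t$ we have $G\circ\gamma=\hat G_t\circ f$, for an analytic germ $\hat G_t$ at $f(t)$. Since $f$ is analytic and not constant, this germ is unique and depends continuously on $t$.

The space of analytic germs over $\mathbb R$ is a Hausdorff one-dimensional manifold, and its projection to $\mathbb R$ is a local homeomorphism. That projection is strictly monotone on each arc, and therefore injective on each component. Thus $f(t)=f(t')$ implies $\hat G_t=\hat G_{t'}$. ■

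**Proof of Theorem 2.2.** Fix $a$. By Lemma 5.4 and the intermediate value theorem, for large $i$ there are $t_i^-<0<t_i^+$ with $f_a(t_i^\pm)=r_i$, such that $t_i^\pm/r_i$ tend to the two solutions of $\bar f_a=1$. Let $x_i^\pm$ be points of the $a$-axis with these signed weights. By Lemma 6.1, $G(x_i^+)=G(x_i^-)$.

In the variables $\xi$, Lemma 4.1(2) gives $y(x_i^\pm)/r_i\to T(\pm\mathbf 1_a)$. By (5.6), the faces of these two limits are the $a$-th pair of opposite facets. Let $j^\pm$ be their indices. Then $\ell_{j^\pm}(x_i^\pm)/\ell_j(x_i^\pm)\to0$ for every $j\ne j^\pm$.

By (5.2), $G(x_i^\pm)/\operatorname{tr}G(x_i^\pm)$ converges to the orthogonal projection on $g_{j^\pm}$. The two sequences coincide, so the two facets are parallel. Hence $P$ is a bounded intersection of $n$ slabs, that is, an affine image of $[0,1]^n$. The converse was given in Section 2. ■

## 7 Barriers for quadrilaterals

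In this section we prove Theorem 2.3. Necessity follows from Theorem 2.1, so only the construction remains. As in the local constructions of [7], we reduce it to a linear hyperbolic system.

Given a convex quadrilateral, choose a vertex that spans a triangle of largest area with its two neighbors, and place it at the origin. After a linear map the vertices are $(0,0),(A_1,0),(1,1),(0,A_2)$, with $A_1,A_2\ge1$. The two sides through $(1,1)$ have outer normals

$$(\cos\alpha_1,\sin\alpha_1),\qquad(\sin\alpha_2,\cos\alpha_2),\qquad\alpha_1,\alpha_2\ge0,\quad\alpha_1+\alpha_2<\pi/2. \tag{7.1}$$

### 7.1 A flat metric

Fix $\delta>0$ and $\alpha_1',\alpha_2'\ge0$ with $\alpha_1'+\alpha_2'<\pi/2$. Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. On the plane with coordinates $(t_1,t_2)$, put

$$q_a=\ln\cosh t_a,\qquad q_a'=\tanh t_a,\qquad s=q_1-q_2,$$

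$$\theta=\begin{cases}\alpha_1'\zeta(s/\delta)-\alpha_2'\zeta(-s/\delta),&t_1+t_2\ge0,\\0,&t_1+t_2<0.\end{cases}$$

Then $\theta$ is smooth, and $d\theta=\beta\,ds$ with a smooth $\beta\ge0$ supported in $\{|s|\le\delta\}$. Choose $R>2$ so that $|s|>\delta$ whenever $\min|t_a|\le1$ and $\max|t_a|\ge R-1$.

Let $e_1=(\cos\theta,\sin\theta)^T$ and $e_2=(-\sin\theta,\cos\theta)^T$. The form $H_1e_1dt_1+H_2e_2dt_2$ is closed exactly when

$$\partial_2H_1=-\beta q_1'H_2,\qquad\partial_1H_2=-\beta q_2'H_1. \tag{7.2}$$

Direct substitution shows that, for each constant vector $c$, one solution is

$$H_a=q_a'\,c^Te_a. \tag{7.3}$$

Smooth values of $H_1$ on a horizontal line and of $H_2$ on a vertical line determine a unique smooth solution of (7.2), by Picard iteration. The iteration also gives a comparison principle in each of the four regions cut out by the lines. Suppose that the coefficients are nonnegative when both variables are oriented away from the lines. Then nonnegative data give a solution with each $H_a$ at least as large as its datum.

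**Lemma 7.1** *On the closed first quadrant, (7.2) has a smooth solution lying between two positive constants. Extend $H_1(t_1,0)$ and $H_2(0,t_2)$ to the negative half-axes in any smooth way between two positive constants. The resulting solution on $\mathbb R^2$ also lies between two positive constants.*

**Proof.** Choose a unit vector $c$ with polar angle in $(\alpha_1',\pi/2-\alpha_2')$. Both $c^Te_a$ are then bounded below by a positive constant.

Let $h\ge0$ be smooth on $[0,\infty)$, supported in $[0,1]$, with $h(0)>0$. The pair $(h(t_1),h(t_2))$ solves (7.2) on the part of the first quadrant where $\max t_a\ge R-1$. Continue it to $[0,R]^2$ by solving from the top and right sides. The comparison principle applies in these directions. We obtain a bounded solution with $H_a\ge h(t_a)$. Adding (7.3) proves the first assertion.

In each of the other three quadrants, the comparison principle applies outward from the axes, which gives the lower bound. The solution is bounded on the strips $|t_a|\le1$, because $\beta$ vanishes there outside a compact set. On each remaining region $|t_1|,|t_2|\ge1$, rotate $c$ by a multiple of $\pi/2$ so that both components of (7.3) are bounded below by a positive constant. A large multiple of this solution dominates $H$ on the boundary of the region, and hence throughout it. ■

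### 7.2 The barrier

Take a solution from Lemma 7.1, and put

$$du=\sum_aH_ae_a\,dt_a,\qquad C=\sum_aq_a'e_ae_a^T\,dt_a.$$

The metric $|du|^2$ is flat and complete. We have $C\wedge C=0$ and $C\wedge du=0$, and (7.3) says that $dC=0$. So the following equations can be integrated in turn on $\mathbb R^2$, with $\Psi(0)=I$:

$$d\Psi=-\Psi C,\qquad dx=\Psi\,du,\qquad dp=\Psi^{-T}du,\qquad dF=p^Tdx.$$

**Lemma 7.2** *The map $x$ is a diffeomorphism onto an open convex set $\Omega$. A positive multiple of $F$, as a function of $x$, satisfies the conditions of Definition 1.1 on $\Omega$ and has null curvature.*

**Proof.** We have $|dx+dp|^2=|dx-dp|^2+4|du|^2$. So $x+p$ expands a complete metric. It is therefore a covering of $\mathbb R^2$, and hence a diffeomorphism. As a function of $x+p$, the map $x-p$ strictly decreases distances. This means that

$$(x(t)-x(t'))^T(p(t)-p(t'))>0\qquad\text{for }t\ne t'.$$

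Thus $x$ is injective, and $x\mapsto p$ is a monotone operator whose sum with the identity is onto. By Minty's theorems [11, Chapter 12], such an operator is maximal monotone, and the interior of its domain is convex. So $\Omega$ is convex.

The Hessian of $F$ is $\Psi^{-T}\Psi^{-1}$, so its metric is $|du|^2$. Also

$$D^3F[h,h,h]=2\sum_aq_a'H_a^{-1}(e_a^Tdu(h))^3.$$

Hence a large multiple $B$ of $F$ satisfies the first inequality of Definition 1.1.

On a segment that reaches $\partial\Omega$ at time 1, the function $(B'')^{-1/2}$ is 1-Lipschitz. By completeness it tends to zero. So $B''(t)\ge(1-t)^{-2}$, and $B\to\infty$ along the segment. By convexity, $B\to\infty$ at every boundary point.

Finally, the norm of $dF$ is $|Y|$, where $Y=\Psi^Tp$ satisfies $dY=du-CY$. Follow a half-line in the direction $\pm t_a$ that starts at $t_a=0$. Along it $|Y|$ grows at rate at most $\sup H_a$, and $\theta$ varies only on one interval of uniformly bounded length. Where $\theta$ is constant, the component of $Y$ orthogonal to $e_a$ is constant. The other component satisfies

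$$dY_a/d|t_a|=\pm H_a-\tanh|t_a|\,Y_a.$$

So $|Y|$ increases by a uniformly bounded amount along the half-line. Every point is reached from the origin along two such half-lines. Hence $Y$ is bounded, which is the second inequality. ■

**Proof of Theorem 2.3.** On the half-strip $t_1\ge R$, $|t_2|\le1$, the angle $\theta$ is constant and each $H_a$ depends only on $t_a$. Also $\Psi e_a=\exp(-q_a)v_a$ there, with constant vectors $v_a$. So $x$ maps the half-strip onto a parallelogram with one side missing. This side lies in $\partial\Omega$ and is parallel to $v_2$, and $v_1$ points outward across it. The other three half-strips give three more boundary segments.

Along the positive $t_1$-axis, $\theta$ is constant once $q_1\ge\delta$, and $\Psi=I+O(\delta)$ at $q_1=\delta$. So the outer normal of the first segment has polar angle $\alpha_1'+O(\delta)$, uniformly in $\alpha_1'$. This angle depends only on $\delta$ and $\alpha_1'$. It is continuous in $\alpha_1'$ and vanishes when $\alpha_1'=0$. The symmetric statement holds for the positive $t_2$-axis. For small $\delta$, the intermediate value theorem gives admissible $\alpha_1',\alpha_2'$ for which the two normals are exactly (7.1).

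The distances from $x(0)$ to the lines of these two segments are positive. They depend only on $H$ in the first quadrant, and they scale with it. Multiply that solution by a small constant. We can then choose $x(0)=o$ inside the given quadrilateral, near $(1,1)$, so that the two lines are its side lines through $(1,1)$.

On the negative half-axes $\theta=0$. So the other two segments are vertical and horizontal, and they lie to the left of $o$ and below $o$, at the distances

$$\int_{-\infty}^0\frac{H_1(t,0)}{\cosh t}\,dt,\qquad\int_{-\infty}^0\frac{H_2(0,t)}{\cosh t}\,dt.$$

By Lemma 7.1 these integrals can be given any positive values. We choose the coordinates of $o$.

Each side line of the given quadrilateral now contains a boundary segment of the convex set $\Omega$. Hence $\Omega$ lies in the quadrilateral and is bounded. By Theorem 2.1, $\Omega$ has exactly four sides. It is therefore the interior of the given quadrilateral. ■

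## 8 Concluding Remarks

We have shown that the null curvature found in [10] characterizes the hypercube among bounded convex domains: a smooth barrier with this property determines the combinatorial type, and an analytic one determines the affine type. In particular, no smooth self-concordant matrix version of (1.1), of order at least two, can keep null curvature.

Sums of barriers show that every product of quadrilaterals and intervals has a smooth barrier with null curvature. So "combinatorially" cannot be replaced by "affinely" in Theorem 2.1 for any $n\ge2$. We have not determined whether every combinatorial hypercube occurs when $n\ge3$. Our proofs also do not cover unbounded domains, or barriers that are only $C^3$.
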